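# The Exact Dwell Time Needed to Fuse Heterogeneous Online Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Switched Online Learning Algorithm (SOLA) fuses the updates of $M$ agents that run different local algorithms. Its analysis requires an average dwell time of $\ln\mu/\ln(1/\beta)$, where $\beta$ is the local contraction rate and $\mu$ is the mismatch between the agents' metrics. We determine how far this requirement can be lowered by any fusing rule, with arbitrary memory and randomization. There is a critical dwell time above which the minimax regret is bounded independently of $M$. Below it the minimax regret is $\Theta(M)$, which the agents achieve without cooperating. For state-dependent metrics, the critical value is exactly SOLA's. For constant metrics it is $2\ln\kappa/\ln(1/\beta)$, where $\kappa=\sqrt\mu+1/\sqrt\mu-1$. For linear regression by preconditioned gradient descent it is $\operatorname{arccosh}\kappa/\operatorname{arccosh}(1/\sqrt\beta)$. The constant $\kappa$ comes from a sharp Kantorovich inequality for matrices that are comparable only in pairs.

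## 1 Introduction

When agents take turns improving a shared parameter, each one makes progress in the geometry of its own algorithm. Some of this progress can be lost when the parameter passes to an agent with a different geometry. Gadginmath, Tripathi and Pasqualetti (2023) control this loss in SOLA by limiting how often the active agent changes.

This limit is costly when data arrive at many agents in short bursts, and one may hope to avoid it by fusing the updates more carefully. A rule could store old updates, extrapolate from them, or probe the agents at random points. In this paper we find exactly how much of the dwell time such rules can remove.

### 1.1 Problem Statement

Agent $i\in\{1,\dots,M\}$ has a loss $F_i:\mathbb R^n\to\mathbb R$, determined by its data, and a local algorithm $A_i:\mathbb R^n\to\mathbb R^n$. The losses have a common minimizer $x^*$. A selecting signal $\sigma(k)$ names the agent available at time $k$. The losses, algorithms and signal form an *instance*, which is fixed in advance.

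At time $k$, a *fusing rule* learns $\sigma(k)$, submits a point $z(k)$, and receives $A_{\sigma(k)}(z(k))$. Before or after this query, it may evaluate the losses at up to $p$ points, where $p\ge0$ is any fixed integer. It then commits to a parameter $x(k)$. All its choices may depend on the entire past and on private randomness. Its regret is
$$
\mathcal R=\sum_{k\ge1}\big[F_{\sigma(k)}(x(k))-F_{\sigma(k)}(x^*)\big].
$$
SOLA with a loss-based performance metric is one such rule. It takes $z(k)=x(k-1)$ and
$$
x(k)=\alpha(k)A_{\sigma(k)}(x(k-1))+(1-\alpha(k))x(k-1),
$$
with the fusing variable $\alpha(k)$ computed from two loss values.

If the local algorithms are contracting, regret $O(M)$ needs no dwell time, because each agent can keep its own parameter. What a dwell time can provide is a bound that does not grow with $M$. We ask for the smallest dwell time under which some fusing rule has such a bound.

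### 1.2 Related Work

The condition of Gadginmath et al. (2023) is the average dwell-time condition of Hespanha and Morse (1999). Refinements and converse results, such as those of Geromel and Colaneri (2006) and Della Rossa and Tanwani (2024), concern the switched system in which the modes are simply composed. They do not limit what other rules can do with the same maps. Cutkosky (2019) combines online learners, but runs all of them in every round.

In federated learning, Wang et al. (2021) model client optimizers as contractions in one common norm. They and Liu (2026) study the bias that different preconditioners cause when the local minimizers differ. The obstruction in this paper is present even when the minimizers coincide.

Several of our tools are borrowed. Hiding an instance by a random rotation, and revealing one coordinate per query, are standard in oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon et al., 2020). Our treatment of linear maps is close in spirit to the block Krylov reduction of Chewi et al. (2023). Lemma 6 is a quantitative form of the stagnation of Krylov methods (Greenbaum, Pták and Strakoš, 1996). Our algorithm uses Chebyshev acceleration (Golub and Varga, 1961) and the random time scale of selective prediction (Drucker, 2013; Qiao and Valiant, 2019). We extend the latter from averages of numbers to iterates of averaged maps.

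The classical matrix Kantorovich inequality (Marshall and Olkin, 1990) assumes common upper and lower bounds on the matrices. We are not aware of an earlier sharp version under pairwise bounds.

### 1.3 Contributions

We find the critical dwell time for three nested classes of local algorithms, with lower bounds that hold for every fusing rule. In the largest class, SOLA's dwell time cannot be improved. In the two smaller classes it can, and we give an algorithm that works at every dwell time above the critical one. The upper and lower bounds meet because the extremal matrices of our Kantorovich inequality also define the hard instances.

## 2 Multiscale Fusing Algorithm

In this section we describe the rule that attains the two improved dwell times. Let $\tau\ge1$ be the integer dwell time, let $\beta\in(0,1)$ be the contraction rate, and put $\rho=\sqrt\beta$. Both parameters are defined in Section 3.

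We divide time into *visits*. Starting from a point $y$, the rule applies the algorithm of the current agent $i$ repeatedly. If the agent changes before $\tau$ steps are complete, the attempt is discarded and restarted from $y$ with the new agent. A visit is a completed attempt. The times and agents of the visits depend only on $\sigma$.

Visit $t$ returns the point
$$
B_t(y)=A_i^{\tau}(y), \tag{1}
$$
where powers denote composition. For linear regression we use instead
$$
B_t(y)=\sum_{l=0}^{\tau}\omega_lA_i^{l}(y),\qquad \sum_{l=0}^\tau\omega_l z^l=\frac{T_\tau(z/\rho)}{T_\tau(1/\rho)}, \tag{2}
$$
where $T_\tau$ is the Chebyshev polynomial. For a set $W$ of visits, write $B_W=|W|^{-1}\sum_{t\in W}B_t$.

An *epoch* consists of $L^H$ consecutive visits. For $0\le s\le H$, it splits into $L^s$ consecutive *windows of depth $s$*, all of equal size.

**Algorithm 1: Multiscale Fusing**

**Initialize:** $x=0$. For each epoch:

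1. Draw $s$ uniformly from $\{0,\dots,H-1\}$, and draw a window $W$ of depth $s$ uniformly.
2. Let $W^{(1)},\dots,W^{(L)}$ be the windows of depth $s+1$ in $W$, in time order. Set $y_0=x$.
3. For $l=1,\dots,L$, start every visit of $W^{(l)}$ from $y_{l-1}$ and set $y_l=B_{W^{(l)}}(y_{l-1})$. Ignore the visits outside $W$.
4. Commit to $x$ throughout the epoch, and then replace $x$ by $y_L$.

**Remark 1 (Role of the random scale).** We will see that $B_W$ can be a contraction even when composing the maps $B_t$ makes no progress. We would therefore like to iterate $B_W$. However, each visit serves only one starting point, and later visits may involve different agents. At a random scale, the sub-windows of $W$ behave like $W$ at the points where they are used, so step 3 approximates $B_W^L$.

## 3 Limits on the Design of the Selecting Signal

We write $\|x\|_P=\sqrt{x^\top Px}$, and $\|x\|$ for the Euclidean norm.

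**Definition (Contracting algorithm;** Lohmiller and Slotine, 1998**).** A $C^1$ map $A$ is contracting with rate $\beta$ in a continuous positive definite metric $P(x)$ if
$$
DA(x)^\top P(A(x))\,DA(x)\preceq\beta P(x)\qquad\text{for all }x.
$$

Fix $0<\beta<1<\mu$, $\Gamma\ge1$, $N_0\ge1$ and an integer $\tau\ge1$. We make the following assumptions.

- **(A1)** The losses satisfy $\Gamma^{-1}I\preceq\nabla^2F_i\preceq\Gamma I$. Their common minimizer satisfies $\|x^*\|\le1$ and $A_i(x^*)=x^*$ for all $i$.
- **(A2)** Each $A_i$ is contracting with rate $\beta$ in a metric with $\Gamma^{-1}I\preceq P_i(x)\preceq\Gamma I$. Moreover, $P_i(x)\preceq\mu P_j(x)$ for all $i,j,x$.
- **(A3)** The number $N(k_1,k_2)$ of times $k\in(k_1,k_2]$ with $\sigma(k)\ne\sigma(k-1)$ is at most $N_0+(k_2-k_1)/\tau$.

Assumptions (A2) and (A3) are the hypotheses of Gadginmath et al. (2023), in the form used in their proof. Assumption (A1) is the noiseless case of their strongly convex setting. A fusing rule knows the constants, but not the metrics.

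We consider three classes of instances, $\mathcal C_1\supset\mathcal C_2\supset\mathcal C_3$.

- $\mathcal C_1$ contains all instances that satisfy (A1)–(A3).
- $\mathcal C_2$ contains those with constant metrics $P_i$. The maps $A_i$ may be nonlinear.
- $\mathcal C_3$ contains those in which, in addition, $F_i$ is quadratic and $A_i(x)=x-P_i^{-1}\nabla F_i(x)$. This is linear regression by preconditioned gradient descent.

The minimax regret of class $c$ is
$$
\mathcal R^*_c(M)=\sup_n\ \inf_{\text{rules}}\ \sup_{\text{instances in }\mathcal C_c}\mathbb E\,\mathcal R .
$$
With $\kappa=\sqrt\mu+1/\sqrt\mu-1$, define
$$
\tau_1=\frac{\ln\mu}{\ln(1/\beta)},\qquad
\tau_2=\frac{2\ln\kappa}{\ln(1/\beta)},\qquad
\tau_3=\frac{\operatorname{arccosh}\kappa}{\operatorname{arccosh}(1/\sqrt\beta)} .
$$

**Theorem 1 (Critical dwell times).** *Let $c\in\{1,2,3\}$.*

*(a) If $\tau>\tau_c$, then $\sup_M\mathcal R_c^*(M)<\infty$ for every $\Gamma$. No loss evaluations are needed.*

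*(b) Suppose that $\tau<\tau_c$, or that $\tau=\tau_c$ and $c\in\{2,3\}$. There is $\Gamma_0=\Gamma_0(\mu,\beta,\tau)$ such that, for all $\Gamma\ge\Gamma_0$ and all $M$,*
$$
\frac{M\tau}{4\Gamma_0}\le\mathcal R^*_c(M)\le\frac{M\Gamma^3}{2(1-\beta)} .
$$
*The lower bound holds for the periodic signal that gives each agent $\tau$ steps in turn, even if the rule knows the signal.*

We prove part (a) in Appendix B and part (b) in Appendix C. The hard instances have dimension polynomial in $M$. On them, the mean squared error of every rule is at least $1/2$ until all $M$ agents have had their turn.

The constant $\kappa$ comes from the following result, proved in Appendix A.

**Theorem 2 (Pairwise Kantorovich inequality).** *Let $P_1,\dots,P_m$ be positive definite with $P_i\preceq\mu P_j$ for all $i,j$, and let $\bar P$ be their average. Then*
$$
\frac1m\sum_iP_i^{-1}\preceq\kappa^2\,\bar P^{-1}, \tag{3}
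$$
*and no smaller constant holds for all $m$ and $n$. Consequently, if $B_i$ is $r$-Lipschitz in $\|\cdot\|_{P_i}$ for each $i$, then $\frac1m\sum_iB_i$ is $\kappa r$-Lipschitz in $\|\cdot\|_{\bar P}$.*

For commuting matrices, the classical inequality gives (3) with $(\sqrt\mu+1/\sqrt\mu)/2$ in place of $\kappa$. Noncommutativity exactly doubles the excess of this constant over $1$.

In the metric of the visiting agent, the visit maps (1) and (2) are $r$-Lipschitz, where
$$
r=\rho^\tau\ \text{ in }\mathcal C_2,\qquad r=1/T_\tau(1/\rho)\ \text{ in }\mathcal C_3. \tag{4}
$$
In both classes, $\tau>\tau_c$ is equivalent to $\kappa r<1$.

Our regret bound for Algorithm 1 is independent of $M$ and $n$, but very large. A slightly stronger condition allows a simple deterministic rule with a moderate bound.

**Proposition 3 (Fusing once per visit).** *In $\mathcal C_2$ or $\mathcal C_3$, suppose that $\tilde q=r\sqrt{\mu+1/\mu-1}<1$, and let $\alpha=(1-\tilde q)/4$. The rule that starts at $0$ and sets $x\leftarrow(1-\alpha)x+\alpha B_t(x)$ after each visit satisfies*
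$$
\mathcal R\le\frac{4(N_0+1)\tau^2\Gamma^3}{(1-\tilde q)^2}.
$$

Since $\sqrt{\mu+1/\mu-1}\le\sqrt{3/2}\,\kappa$, this condition on $r$ is within a factor $1.23$ of the optimal one.

**Remark 2 (Size of the improvement).** As $\mu\to1$, SOLA's dwell time is linear in $\ln\mu$, whereas $\tau_2\sim(\ln\mu)^2/(2\ln(1/\beta))$. As $\beta\to1$, SOLA's dwell time grows like $(1-\beta)^{-1}$, whereas $\tau_3$ grows like $(1-\beta)^{-1/2}$.

**Remark 3 (Disclosed metrics).** The lower bounds rely on the local algorithms being black boxes. If constant metrics are disclosed, the rule can form $g=P_i(x-A_i(x))$, much as in the local correction of Wang et al. (2021). Then $g^\top(x-x^*)\ge(1-\rho)\|x-x^*\|_{P_i}^2$ and $\|g\|\le2\Gamma\|x-x^*\|$. Small steps along $-g$ therefore converge geometrically under arbitrary switching.

## 4 Numerical results

The values in this section are computed from the formulas above, without simulation.

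### 4.1 Dwell times

The table lists the smallest integer dwell time that allows regret independent of $M$ when $\beta=0.99$.

| $\mu$ | $\kappa$ | $\mathcal C_1$ (SOLA's condition) | $\mathcal C_2$ | $\mathcal C_3$ |
|---|---|---|---|---|
| 1.1 | 1.002 | 10 | 1 | 1 |
| 2 | 1.121 | 69 | 23 | 5 |
| 4 | 1.500 | 138 | 81 | 10 |
| 10 | 2.479 | 230 | 181 | 16 |

### 4.2 Online linear regression

Let $\mu=4$ and allow a switch at every step. The condition $\tau>\tau_1$ then reads $\beta<1/4$. By Theorem 1, the exact condition for linear regression is $\beta<4/9$.

The obstruction at $\beta=4/9$ is explicit. Take orthonormal vectors $e,u_1,\dots,u_M$ and let $x^*=e$. On the span of $(e,u_i)$, set
$$
P_i=\begin{pmatrix}1&\sqrt{5/6}\\ \sqrt{5/6}&3/2\end{pmatrix},\qquad
\nabla^2F_i=\begin{pmatrix}5/9&\sqrt{5/6}\\ \sqrt{5/6}&13/6\end{pmatrix},
$$
and let both matrices be the identity on the orthogonal complement. From any point in the span of $u_1,\dots,u_{i-1}$, agent $i$ moves to $\frac23\sqrt{5/6}\,u_i$. This reduces the error in its own metric by at least a third, yet the result is orthogonal to $x^*$. Appendix C shows that, once many copies of this instance are randomly rotated, no other choice of queries removes the obstruction.

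## 5 Conclusions and Future Work

We determined the dwell time at which fusing heterogeneous algorithms starts to outperform learning in isolation by more than a constant factor. SOLA's dwell time is optimal for general contracting algorithms. It can be reduced, by exactly computable amounts, for constant metrics and for linear regression.

We have not settled the boundary case $\tau=\tau_1$ in $\mathcal C_1$, or whether deterministic rules can close the gap between Proposition 3 and Theorem 1. Noisy updates and fixed dimension are further directions.

## Appendix A. Proof of Theorem 2

We use one observation twice. Let $\Sigma$ be a positive definite $3\times3$ matrix, and let $\Sigma'$ be obtained from it by exchanging the last two coordinates. This exchange conjugates $\Sigma^{-1}\Sigma'$ to its inverse, so the eigenvalues of $\Sigma^{-1}\Sigma'$ are $1,\lambda,1/\lambda$ for some $\lambda\ge1$. Hence
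$$
\Sigma'\preceq\mu\Sigma\iff\operatorname{tr}(\Sigma^{-1}\Sigma')\le1+\mu+1/\mu=\kappa^2+2\kappa. \tag{5}
$$

**The inequality.** By a congruence, we may assume that $\bar P=I$. Let $i,j$ be independent uniform indices. Let $\gamma$ be the largest eigenvalue of $\mathbb EP_i^{-1}$, with unit eigenvector $e$. We must show that $\gamma\le\kappa^2$, and may assume that $\gamma>1$.

Put $v_i=P_i^{-1}e-\gamma e$ and $b=\mathbb E\|v_i\|^2$. Then
$$
\mathbb Ev_i=0,\qquad \mathbb E\,e^\top P_iv_i=1-\gamma,\qquad\mathbb E\,v_i^\top P_iv_i=\gamma(\gamma-1).
$$
In particular, $b>0$. For $\xi=a_0e+a_1v_i+a_2v_j$, independence shows that $\mathbb E\,\xi^\top P_i\xi$ is the quadratic form in $(a_0,a_1,a_2)$ with matrix
$$
\Sigma=\begin{pmatrix}1&1-\gamma&0\\1-\gamma&\gamma(\gamma-1)&0\\0&0&b\end{pmatrix}.
$$
The upper block has determinant $\gamma-1$, so $\Sigma\succ0$. By symmetry, $\mathbb E\,\xi^\top P_j\xi$ has matrix $\Sigma'$, and the hypothesis gives $\Sigma'\preceq\mu\Sigma$. By (5),
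$$
\kappa^2+2\kappa\ \ge\ \gamma+\frac b{\gamma-1}+\frac{\gamma(\gamma-1)}b\ \ge\ \gamma+2\sqrt\gamma .
$$
Thus $\gamma\le\kappa^2$.

**Sharpness.** Take orthonormal vectors $e,u_1,\dots,u_m$, and let
$$
P_i=\begin{pmatrix}1&\sqrt{\kappa-1/\kappa}\\ \sqrt{\kappa-1/\kappa}&\kappa\end{pmatrix}\text{ on }\operatorname{span}(e,u_i),\qquad P_i=I\text{ on its complement}. \tag{6}
$$
The block has determinant $1/\kappa$, so its inverse has diagonal $(\kappa^2,\kappa)$. For $i\ne j$, the restrictions of $P_i$ and $P_j$ to $\operatorname{span}(e,u_i,u_j)$ form a pair $\Sigma,\Sigma'$ with $\operatorname{tr}(\Sigma^{-1}\Sigma')=\kappa^2+2\kappa$. Both matrices are the identity on the complement, so $P_j\preceq\mu P_i$ by (5). Finally, $e^\top P_i^{-1}e=\kappa^2$ for all $i$, while $\|\bar P-I\|=O(m^{-1/2})$. The constant in (3) is therefore optimal.

**Averages of maps.** For all $w,x,y$, the Cauchy–Schwarz inequality and (3) give
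$$
w^\top\mathbb E[B_i(x)-B_i(y)]\le r\,\mathbb E\big[\|w\|_{P_i^{-1}}\|x-y\|_{P_i}\big]\le\kappa r\,\|w\|_{\bar P^{-1}}\|x-y\|_{\bar P}.
$$
Maximizing over $\|w\|_{\bar P^{-1}}\le1$ completes the proof. $\square$

## Appendix B. Proofs of Theorem 1(a) and Proposition 3

By (A1), the regret at time $k$ is at most $\frac\Gamma2\|x(k)-x^*\|^2$.

Visits are completed at a steady rate. Indeed, $f$ consecutive discarded attempts produce $f$ switches in at most $f(\tau-1)$ steps, so (A3) gives $f\le N_0\tau$. Each visit, together with the discarded attempts before it, thus takes at most $(N_0+1)\tau^2$ steps.

### B.1 The class $\mathcal C_1$

This is the argument of Gadginmath et al. (2023) for $\alpha\equiv1$. Let $d_i$ be the Riemannian distance of $P_i(\cdot)$. By (A2), $A_i$ is $\rho$-Lipschitz in $d_i$, and $d_i\le\sqrt\mu\,d_j$. Also, $d_i$ is within a factor $\sqrt\Gamma$ of the Euclidean distance.

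Start from $0$ and set $x\leftarrow B_t(x)$ after each visit, using (1). After $t$ visits, $\|x-x^*\|^2\le\Gamma^2(\mu\beta^\tau)^t$. This is summable when $\tau>\tau_1$.

### B.2 The classes $\mathcal C_2$ and $\mathcal C_3$

The first bound in (4) follows from (A2). In $\mathcal C_3$, the linear part $I-P_i^{-1}\nabla^2F_i$ of $A_i$ is self-adjoint for $P_i$, with spectrum in $[-\rho,\rho]$. This gives the second bound. In both cases $B_t(x^*)=x^*$, since $\sum_l\omega_l=1$ in (2).

Let $q=\kappa r<1$. By Theorem 2, every $B_W$ is $q$-Lipschitz in an averaged metric, which lies between $\Gamma^{-1}I$ and $\Gamma I$. Hence
$$
\|B_W^j(x)-B_W^j(y)\|\le\Gamma q^j\|x-y\|\qquad(j\ge0). \tag{7}
$$
Fix $L\ge2$ with $\Gamma q^L\le1/4$.

**Lemma 4 (Tracking the averaged map).** *There is an $H$, depending only on $L$ and $\Gamma$, such that every epoch of Algorithm 1 satisfies*
$$
\big(\mathbb E\|y_L-B_W^L(y_0)\|^2\big)^{1/2}\le\tfrac14\|y_0-x^*\|
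$$
*for every fixed $y_0$.*

*Proof.* The case $y_0=x^*$ is trivial. Otherwise, translate and rescale so that $x^*=0$ and $\|y_0\|=1$.

Let $W_0\supset\dots\supset W_H$ be the windows containing a uniformly random visit of the epoch, and write $\bar B_s=B_{W_s}$. If a vector $v$ is determined by $W_{s'}$, then $(\bar B_s(v))_{s\ge s'}$ is a martingale. By (7), it is bounded by $\Gamma\|v\|$.

Put $v_s^j=\bar B_s^j(y_0)$, so that $\|v_s^j\|\le\Gamma$. Define $a_j,b_j\ge0$ by
$$
a_j^2=\frac1H\sum_{s=0}^{H-1}\mathbb E\|\bar B_{s+1}(v_s^j)-\bar B_s(v_s^j)\|^2,\qquad
b_j^2=\frac1H\sum_{s=0}^{H-1}\mathbb E\|v_{s+1}^j-v_s^j\|^2 .
$$
Since $\bar B_{s+1}$ is $\Gamma$-Lipschitz,
$$
b_0=0,\qquad b_{j+1}\le\Gamma b_j+a_j. \tag{8}
$$

Fix an integer $1\le m\le H$, and group the indices $s$ according to $s'=m\lfloor s/m\rfloor$. There are at most $2H/m$ groups. We have
$$
\|\bar B_{s+1}(v_s^j)-\bar B_s(v_s^j)\|\le\|\bar B_{s+1}(v_{s'}^j)-\bar B_s(v_{s'}^j)\|+2\Gamma\|v_s^j-v_{s'}^j\|.
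$$
Within a group, the first terms on the right are the norms of the increments of one martingale bounded by $\Gamma^2$. Their second moments sum to at most $\Gamma^4$. Also, within a group, the Cauchy–Schwarz inequality gives
$$
\sum_s\|v_s^j-v_{s'}^j\|^2\le m^2\sum_s\|v_{s+1}^j-v_s^j\|^2.
$$
Therefore
$$
a_j\le\Gamma^2\sqrt{2/m}+2\Gamma m\,b_j. \tag{9}
$$

Suppose that $b_j\to0$ as $H\to\infty$, at a rate depending only on $j$ and $\Gamma$. Choosing first $m$ and then $H$ large in (9) shows that the same holds for $a_j$. By (8), it holds for $b_{j+1}$. By induction, every $a_j$ tends to zero at such a rate.

Now let $\varepsilon_l=\|y_l-B_W^l(y_0)\|$. Then $\varepsilon_0=0$ and
$$
\varepsilon_l\le\Gamma\varepsilon_{l-1}+\|B_{W^{(l)}}(v)-B_W(v)\|,\qquad v=B_W^{l-1}(y_0).
$$
The window $W$ is distributed as $W_s$ with $s$ uniform. Given $W_s$, the window $W_{s+1}$ is its $l$-th sub-window with probability $1/L$. The last term therefore has second moment at most $La_{l-1}^2$. It follows that
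$$
(\mathbb E\varepsilon_L^2)^{1/2}\le\Gamma^L\sqrt L\sum_{j<L}a_j,
$$
which is at most $1/4$ for large $H$. $\square$

By Lemma 4 and (7), $\mathbb E\|y_L-x^*\|^2\le\frac14\|y_0-x^*\|^2$. The visit maps do not depend on the rule's randomness, and the draws in different epochs are independent. The mean squared error after $m$ epochs is thus at most $4^{-m}$. Summing over epochs gives
$$
\mathbb E\mathcal R\le\tfrac23\Gamma(N_0+1)\tau^2L^H.
$$
This proves Theorem 1(a). $\square$

### B.3 Proof of Proposition 3

Translate so that $x^*=0$, and let $V(x)=\max_j\|x\|_{P_j}$. Let $y=(1-\alpha)x+\alpha B_t(x)$ be the update at a visit of agent $i$. We may assume that $y\ne0$. Change coordinates so that a metric attaining $V(y)$ is the identity.

The spectrum of $P_i$ now lies in $[1/\mu,\mu]$, so $P_i+P_i^{-1}\preceq(\mu+1/\mu)I$. With $s=\|y\|_{P_i}^2/\|y\|^2\le1$, this gives
$$
\|y\|_{P_i}^2\|y\|_{P_i^{-1}}^2\le s(\mu+1/\mu-s)\|y\|^4\le(\mu+1/\mu-1)\|y\|^4 .
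$$
Moreover, $\|y\|_{P_i}\ge(1-2\alpha)\|x\|_{P_i}$. Hence
$$
y^\top B_t(x)\le r\|y\|_{P_i^{-1}}\|x\|_{P_i}\le q'\|y\|^2,\qquad q'=\frac{\tilde q}{1-2\alpha}=\frac{2\tilde q}{1+\tilde q}.
$$
It follows that $\|y\|^2\le(1-\alpha)\|y\|V(x)+\alpha q'\|y\|^2$, and so
$$
V(y)\le\frac{1-\alpha}{1-\alpha q'}V(x)\le\Big(1-\frac{(1-\tilde q)^2}8\Big)V(x).
$$
In the original coordinates, $V$ is within a factor $\sqrt\Gamma$ of the Euclidean norm. Summing over visits gives the stated bound. $\square$

## Appendix C. Proof of Theorem 1(b)

For the upper bound, let each agent iterate its own algorithm from $0$. Its squared error after $j$ steps is at most $\Gamma^2\beta^j$, so it contributes at most $\Gamma^3/(2(1-\beta))$ to the regret.

For the lower bound, we use the periodic signal. We write each time $k\le M\tau$ as $k=(i-1)\tau+j$ with $1\le j\le\tau$, so that $\sigma(k)=i$. Put $\nu=(p+2)M\tau$ and $d=1+M\tau$. Let $e$ and the vectors $u_{i,j}$, for $i\le M$ and $j\le\tau$, form an orthonormal basis of $\mathbb R^d$.

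We will construct a random instance that satisfies the assumptions with constant $\Gamma_0$, and on which every rule has
$$
\mathbb E\|x(k)-x^*\|^2\ge\tfrac12\qquad(k\le M\tau). \tag{10}
$$
The expected regret is then at least $M\tau/(4\Gamma_0)$, and the same holds for some fixed instance.

### C.1 Random rotations

Rotating an instance by an orthogonal matrix $U$ gives the optimum $Ux^*$, the maps $UA_i(U^\top\cdot)$ and the losses $F_i(U^\top\cdot)$. Each class is invariant under rotation.

**Lemma 5 (Reduction to subspaces).** *Fix an instance and a rule. One can couple a Haar-distributed $U$, independent of the rule's randomness, with independent standard Gaussian vectors $g_1,\dots,g_\nu$ so that the following holds almost surely. If subspaces $S_0\subseteq\dots\subseteq S_{M\tau}$ satisfy*
$$
g_1,\dots,g_\nu\in S_0,\qquad A_{\sigma(k)}(S_{k-1})\subseteq S_k\quad(k\le M\tau),
$$
*then the rule, run on the rotated instance, has $U^\top x(k)\in S_k$ for all $k\le M\tau$.*

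*Proof.* Fix the rule's randomness. We reveal $U$ on a growing subspace $S$, initially $\{0\}$. Given the past, $U$ remains uniform among the orthogonal extensions of the revealed isometry.

Suppose that the rule names a point $z\notin US$, as a query, a loss evaluation or a decision. The normalized component of $z$ orthogonal to $US$ has a preimage under $U$ that is uniform on the unit sphere of $S^\perp$. We generate this preimage by projecting the first unused $g_t$ onto $S^\perp$ and normalizing. This replaces $S$ by $S+\mathbb Rg_t$.

Now $U^\top z\in S$ is determined, and so are the losses at $z$. If $z$ is the query at time $k$, we add $A_{\sigma(k)}(U^\top z)$ to $S$. If this adds a direction, we draw its image uniformly from the unit vectors orthogonal to the images already revealed. This determines the answer to the query.

After time $M\tau$, we complete $U$ uniformly. Every step samples from the correct conditional law, so $U$ is Haar distributed. At most $\nu$ points are named. By induction, $S\subseteq S_{k-1}$ just before the $k$-th query is answered, and $S\subseteq S_k$ from then until the next query is answered. $\square$

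To prove (10), it therefore suffices to find such subspaces and bound $\operatorname{dist}(x^*,S_k)$ from below.

### C.2 The classes $\mathcal C_2$ and $\mathcal C_3$

**Lemma 6 (Stagnation for $\tau$ steps).** *Let $c\in\{2,3\}$ and $\tau\le\tau_c$. There are vectors $a,a'\in\mathbb R^{\tau+1}$ and a matrix $\Lambda$, symmetric if $c=3$, such that*
$$
\|\Lambda\|\le\rho,\qquad\|a\|=1,\qquad\|a'\|=\kappa,\qquad a'^\top\Lambda^la=1\quad(0\le l\le\tau).
$$

*Proof.* For $c=2$, let $\lambda=\kappa^{-1/\tau}\le\rho$. The matrix $(\lambda^{|j-l|})_{j,l=0}^\tau$ is positive definite, so it is the Gram matrix of a basis $z_0,\dots,z_\tau$. The shift $z_j\mapsto z_{j+1}$, for $j<\tau$, preserves inner products and extends to an orthogonal matrix $O$. Take $\Lambda=\lambda O$, $a=z_0$ and $a'=\kappa z_\tau$. Then $a'^\top\Lambda^la=\kappa\lambda^l\lambda^{\tau-l}=1$.

For $c=3$, choose $\lambda\in(0,\rho]$ with $T_\tau(1/\lambda)=\kappa$. Let $\ell_0,\dots,\ell_\tau$ be the Lagrange polynomials for the nodes $t_j=\lambda\cos(j\pi/\tau)$. The number $\ell_j(1)$ has sign $(-1)^j=T_\tau(t_j/\lambda)$, so $\sum_j|\ell_j(1)|=T_\tau(1/\lambda)=\kappa$. Take
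$$
\Lambda=\operatorname{diag}(t_j),\qquad a_j=\sqrt{|\ell_j(1)|/\kappa},\qquad a'_j=(-1)^j\kappa a_j.
$$
Then $a'^\top\Lambda^la=\sum_j\ell_j(1)t_j^l=1$. $\square$

**The linear parts.** Let $P_i$ be the matrices (6) on $\mathbb R^d$, with $u_i=u_{i,1}$. Put $E_i=\operatorname{span}(u_{i,1},\dots,u_{i,\tau})$. In the inner product $P_i$, the vectors $e$ and $P_i^{-1}e$ of $\mathbb Re\oplus E_i$ have norms $1$ and $\kappa$, and inner product $1$. Hence some isometry $J_i:\mathbb R^{\tau+1}\to(\mathbb Re\oplus E_i,P_i)$ maps $a$ to $e$ and $a'$ to $P_i^{-1}e$.

Define $\Lambda_i=J_i\Lambda J_i^{-1}$ on $\mathbb Re\oplus E_i$, and $\Lambda_i=0$ on every $E_l$ with $l\ne i$. These spaces are $P_i$-orthogonal. Thus $\Lambda_i$ has $P_i$-norm at most $\rho$, and it is self-adjoint for $P_i$ if $c=3$. Lemma 6 gives $e^\top\Lambda_i^le=1$, that is,
$$
e-\Lambda_i^le\in E_i\qquad(0\le l\le\tau). \tag{11}
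$$

**The instance.** Let $m=2d\nu$. The parameter space is $\mathbb R^{d\times m}$ with the Frobenius norm. Fix a unit vector $f\in\mathbb R^m$ and set
$$
X^*=ef^\top,\qquad A_i(X)=X^*+\Lambda_i(X-X^*).
$$
Agent $i$ has the metric $\operatorname{tr}(X^\top P_iX)$. For $c=2$, take $F_i(X)=\frac12\|X-X^*\|^2$. For $c=3$, take
$$
F_i(X)=\tfrac12\operatorname{tr}\big((X-X^*)^\top P_i(I-\Lambda_i)(X-X^*)\big).
$$
In the latter case, $P_i(I-\Lambda_i)$ is symmetric and lies between $(1-\rho)P_i$ and $(1+\rho)P_i$. Also, $A_i(X)=X-P_i^{-1}\nabla F_i(X)$.

The eigenvalues of $P_i$ lie between $1/(\kappa(1+\kappa))$ and $1+\kappa$. The instance therefore belongs to $\mathcal C_c$ with $\Gamma_0=\kappa(1+\kappa)/(1-\rho)$.

**The subspaces.** Set $Y_0=\{0\}$ and, for $k=(i-1)\tau+j$,
$$
Y_k=E_1+\dots+E_{i-1}+\operatorname{span}\{e-\Lambda_i^le:1\le l\le j\}.
$$
By (11), these spaces are nested and orthogonal to $e$. We have $\Lambda_iY_{k-1}\subseteq Y_k$, because $\Lambda_i$ vanishes on $E_1,\dots,E_{i-1}$ and
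$$
\Lambda_i(e-\Lambda_i^le)=(e-\Lambda_i^{l+1}e)-(e-\Lambda_ie).
$$

Let $G\subset\mathbb R^m$ be the span of all rows of the Gaussian matrices $g_1,\dots,g_\nu$. Define
$$
S_k=\{vf^\top+Z:\ v\in Y_k,\ \text{every row of }Z\text{ lies in }G\}.
$$
These spaces satisfy the hypotheses of Lemma 5, since
$$
A_i(vf^\top+Z)=(e-\Lambda_ie+\Lambda_iv)f^\top+\Lambda_iZ .
$$
For $X\in S_k$, we have $X^\top e\in G$, whereas $X^{*\top}e=f$. Hence $\|X-X^*\|\ge\operatorname{dist}(f,G)$. Since $G$ is a uniformly random subspace of dimension $m/2$, we have $\mathbb E\operatorname{dist}(f,G)^2=1/2$. This proves (10) for $c=2,3$.

### C.3 The class $\mathcal C_1$

Each agent will move toward the optimum along its own polygonal path. Only the last edge of the path reveals $x^*$, and the agent's turn ends before it moves along that edge.

Since $\tau<\tau_1$, we have $\lambda:=\mu^{-1/(2\tau)}<\rho$. Put $\theta=(\rho/\lambda)^{1/3}>1$. Choose $\epsilon\in(0,1/2)$ and a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with
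$$
\chi=0\text{ on }(-\infty,\epsilon],\qquad\chi(t)+\chi(1-t)=1,\qquad\chi'\le\theta .
$$
Embed $\mathbb R^d$ in $\mathbb R^n$, with $n$ to be chosen below. Put $R=\sqrt\tau+2$. Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ for $\|x\|\le R-1$ and to $0$ for $\|x\|\ge R$, with $\|\nabla\zeta\|\le2$.

**The maps.** Take $x^*=e$ and $F_i(x)=\frac12\|x-e\|^2$. The path of agent $i$ has the vertices $w_{i,j}=u_{i,1}+\dots+u_{i,j}$ for $1\le j\le\tau$, and $w_{i,\tau+1}=e$. *Edge $(i,j)$* is the segment from $w_{i,j}$ to $w_{i,j+1}$. Let $s_j=\lambda^j$ for $0\le j<\tau$, and let $s_\tau=0$. Define
$$
h_i(x)=1-\zeta(x)\Big[\chi(e^\top x)+\sum_{j=1}^\tau(\lambda^{j-1}-\lambda^j)\chi(u_{i,j}^\top x)\Big],
$$
$$
A_i(x)=e+\sum_{j=1}^\tau\chi\Big(\frac{h_i(x)-s_j}{s_{j-1}-s_j}\Big)(w_{i,j}-w_{i,j+1}). \tag{12}
$$
Then $h_i(e)=0$, $A_i(e)=e$ and $\|\nabla h_i\|\le4+2\theta$.

Put $v_{i,j}=(w_{i,j}-w_{i,j+1})/(s_{j-1}-s_j)$. The Jacobian of $A_i$ vanishes unless the argument $t$ of one of the summands in (12) lies in $(0,1)$. The index $j$ of that summand is unique, and then
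$$
A_i(x)=y_{i,j}(t):=w_{i,j+1}+\chi(t)(w_{i,j}-w_{i,j+1}),\qquad DA_i(x)=\chi'(t)\,v_{i,j}\nabla h_i(x)^\top .
$$
Thus $A_i$ is contracting with rate $\beta$ in any metric that satisfies, for all $x$, $j$ and $t$,
$$
P_i(x)\succeq\nabla h_i(x)\nabla h_i(x)^\top,\qquad\chi'(t)\,\|v_{i,j}\|_{P_i(y_{i,j}(t))}\le\rho. \tag{13}
$$

**The metrics.** We first compute the functions $h_l$ along edge $(i,j)$, where $\zeta=1$. Let $l\ne i$.

- For $j<\tau$, at the point $w_{i,j}+tu_{i,j+1}$ we have $h_i=\lambda^j-(\lambda^j-\lambda^{j+1})\chi(t)$ and $h_l=1$.
- For $j=\tau$, at the point $(1-t)e+tw_{i,\tau}$ we have $h_i=\lambda^\tau\chi(t)$ and $h_l=\chi(t)$.

Since $\lambda^{-\tau}=\sqrt\mu$, it follows that on edge $(i,j)$,
$$
|\nabla h_i^\top v_{i,j}|\le\theta\lambda,\qquad|\nabla h_l^\top v_{i,j}|\le\sqrt\mu\,\theta\lambda\quad(l\ne i).
$$

Choose $C>0$ with $\theta^{-2}+(4+2\theta)^2/C<1$. Define a symmetric matrix $Q_{i,j}$ by
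$$
\|av_{i,j}+z\|_{Q_{i,j}}^2=\theta^4\lambda^2a^2+C\|z\|^2\qquad(a\in\mathbb R,\ z\perp v_{i,j}).
$$
As $\|v_{i,j}\|\ge1$ and $\theta^2\lambda<1$, we have $Q_{i,j}\preceq CI$. Any vector $g$ with $|g^\top v_{i,j}|\le\theta\lambda$ and $\|g\|\le4+2\theta$ satisfies $g^\top Q_{i,j}^{-1}g<1$. Hence, on edge $(i,j)$,
$$
Q_{i,j}\succ\nabla h_i\nabla h_i^\top,\qquad\mu Q_{i,j}\succ\nabla h_l\nabla h_l^\top\quad(l\ne i). \tag{14}
$$

Let $\eta=\rho/(\sqrt C\max_{i,j}\|v_{i,j}\|)$ and $Z_{i,j}=\{y_{i,j}(t):\chi'(t)\ge\eta\}$. The set $Z_{i,j}$ is compact and lies in the relative interior of its edge. Distinct edges meet only at vertices. We can therefore choose smooth functions $\phi_{i,j}:\mathbb R^n\to[0,1]$ with disjoint supports such that $\phi_{i,j}=1$ on $Z_{i,j}$, the support of $\phi_{i,j}$ meets no other edge, and (14) holds on that support. Set
$$
P_i(x)=\Big(1-\sum_{l,j}\phi_{l,j}(x)\Big)CI+\sum_j\phi_{i,j}(x)Q_{i,j}+\mu\sum_{l\ne i}\sum_j\phi_{l,j}(x)Q_{l,j}.
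$$

Comparing term by term gives $P_i(x)\preceq\mu P_l(x)$. The eigenvalues of $P_i(x)$ are bounded above and below by positive constants that depend only on $\mu$, $\beta$ and $\tau$. These bounds define $\Gamma_0$.

The first condition in (13) follows from (14) and $C>(4+2\theta)^2$. For the second there are two cases. If $\chi'(t)\ge\eta$, the metric at $y_{i,j}(t)$ is $Q_{i,j}$, so the left side is at most $\theta^3\lambda=\rho$. If $\chi'(t)<\eta$, the metric there is at most $CI$, and the bound follows from the choice of $\eta$. The instance thus belongs to $\mathcal C_1$.

**The subspaces.** Let $G=\operatorname{span}(g_1,\dots,g_\nu)$. Let $Y_k$ be the span of the first $k$ vectors $u_{i,j}$ in lexicographic order, and put $S_k=Y_k+G$. Let $\Pi$ and $\Pi_G$ be the orthogonal projections onto $\mathbb R^d$ and $G$.

Set $\delta=\epsilon/(2R)$ and $n=\lceil4d\nu/\delta^2\rceil$. Since $\mathbb E\|\Pi\Pi_G\|_F^2=d\nu/n$, Markov's inequality shows that, with probability at least $3/4$,
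$$
\|\Pi g\|\le\delta\|g\|\qquad\text{for all }g\in G.
$$
Assume this event. If $x=v+g$ with $v\in Y_k$ and $g\in G$, then $\|x\|\ge\|(I-\Pi)g\|\ge\|g\|/2$. Hence every basis vector $u$ of $\mathbb R^d$ outside $Y_k$, including $e$, satisfies
$$
|u^\top x|\le(\epsilon/R)\|x\|\qquad(x\in S_k). \tag{15}
$$

Let $k=(i-1)\tau+j$ and $x\in S_{k-1}$. If $\|x\|\ge R$, then $h_i(x)=1$. Otherwise, (15) gives $\chi(e^\top x)=0$ and $\chi(u_{i,l}^\top x)=0$ for $l\ge j$. In both cases, $h_i(x)\ge\lambda^{j-1}=s_{j-1}$. The summands of (12) with index at least $j$ therefore have coefficient $1$, and together with $e$ they sum to $w_{i,j}$. Thus
$$
A_i(x)\in\operatorname{span}(u_{i,1},\dots,u_{i,j})\subseteq S_k,
$$
and Lemma 5 applies.

Finally, $\epsilon/R\le1/6$, so (15) gives $\operatorname{dist}(e,S_k)^2\ge35/36$. The mean squared error is at least $\frac34\cdot\frac{35}{36}>\frac12$. This proves (10) for $c=1$ and completes the proof of Theorem 1. $\square$
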